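# LEAVE ONE OUT, LET IT BACK IN: SHARP LEAKAGE RATES FOR LEARNED TOP-K RESIDUAL RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval-based conformal methods learn a similarity between forecasting histories by scoring each training query against all other examples. The query is left out, but its target remains inside the next $L$ histories. We ask how much of the target an encoder can recover in this way. We study independent noise and one-step targets, so there is nothing to forecast and no two targets overlap. Nevertheless, fixed encoders can drive the expected leave-one-out Winkler score to zero, and we determine the rate. With $M\ge2$ gated experts that each retrieve $K$ residuals in dimension $D\ge4$, the smallest score has order $\min\{1,\,K/L+1/(M\,\mathsf k(D))\}$, where $\mathsf k(D)$ is the kissing number. A single expert is provably weaker: in high dimension its rate is $(K/L)\log(L/K)$. We also bound the numerical precision that the leak requires from both sides. The effect persists for arbitrarily large fitting pools.

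## 1 INTRODUCTION

A prediction interval can be built from the residuals of past examples that resemble the present one. RareCP (Anonymous, 2026) learns this resemblance. Each of its experts maps a window of $L$ observations to the unit sphere and retrieves the $K$ most similar examples, and a gate mixes the retrieved residuals. Training minimizes a leave-one-out interval score. The motivation is that the population interval score is minimized by the true conditional quantiles.

This motivation needs the target to be hidden from the interval that is scored against it. On independent data there is good reason to think it is. Every candidate residual is independent of the query's target. A later history contains that target, but its similarity to the query is fixed before its own residual is drawn. No candidate can therefore announce that its residual is a good match.

However, top-$K$ retrieval depends on ranks, and a candidate's rank is decided by the candidates that follow it. They have seen its residual. They can place themselves just below it if it matches the target, and just above it otherwise. We ask how far this can go when all queries must be served at once, in a fixed dimension, by one symmetric similarity per expert.

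Our main contributions are:

- **A sharp rate for gated retrieval.** We determine the smallest leave-one-out score on pure noise up to constants, simultaneously in the window length, retrieval size, dimension, and number of experts.
- **A separation between one expert and two.** A single encoder loses a factor $\log(L/K)$ in every dimension. Two experts and a gate remove it.
- **The precision required.** When window length and dimension are not limiting, a small score $\varepsilon$ takes $\Theta(K\log(1/\varepsilon))$ bits per similarity.

## 2 RELATED WORK

**Learned retrieval.** Leave-one-out training of a neighborhood rule is used in neighbourhood components analysis (Goldberger et al., 2004) and, for conformal weights, in HopCPT (Auer et al., 2023). RareCP adds top-$K$ experts and a gate. Its consistency theorem treats the encoders as frozen and leaves the learning error open. We study the objective that trains them.

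**Cross-validation for time series.** Bergmeir et al. (2018) justify ordinary cross-validation for autoregressions with uncorrelated errors. Under dependence, one removes a block around the query (Burman et al., 1994). Jiang et al. (2026) show that the jackknife can fail on moving-average data and analyze such a repair. Li (2026) bounds leakage by a mixing coefficient, which is uninformative for adjacent overlapping windows, and illustrates it with overlapping multi-step labels. Zhang et al. (2026) mask temporal neighbors because their retrieved values overlap the target. Our observations are independent and our targets are disjoint. For such data, a pretrained split conformal score with memory $L$ loses only $O(L/n)$ coverage (Barber & Pananjady, 2025). The bias studied here does not decay with $n$.

**Selection through ranks.** The bisection idea in our constructions is the attack of Ben-Eliezer & Yogev (2020) on random sampling. They also show that a small universe prevents the attack, and Theorem 3 adapts that argument. Bhattacharjee et al. (2025) show that adaptive sampling can make nearest neighbors find patterns in noise. Top-$K$ expert-choice routing is known to leak future tokens (Wang et al., 2024), by an amount bounded by the precision of the cutoff (Sun et al., 2026). These works establish that ranks carry information. We are not aware of earlier matching bounds for a whole neighbor graph, or of an earlier form of the kissing-number rate or the logarithmic separation.

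**Geometric tools.** Bounds on the number of reverse nearest neighbors are classical (Stone, 1977; Miller et al., 1997). We show that this capacity can be fully converted into leakage. We also use the window minima of Schleimer et al. (2003), and a slicing argument of a kind familiar for spherical codes (see Barg & Musin, 2007).

## 3 METHOD

### 3.1 Architecture and training

**Retrieval and mixture weights.** Let $H_t=(Y_{t-L},\dots,Y_{t-1})$, and let the fitting pool be $(H_t,Y_t)$, $1\le t\le n$. The point forecast is zero, so residuals equal targets. Any other constant forecast gives the same intervals.

Expert $e\in\{1,\dots,M\}$ has an encoder $u_e$ with values on the unit sphere of $\mathbb R^D$, and $s_e(j,i)=\langle u_e(H_j),u_e(H_i)\rangle$. The set $A_e(j)$ contains the $K$ pool indices $i\ne j$ of largest similarity, with ties going to the smaller index. A gate $\pi$ with values in the probability simplex gives the weights

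$$w_{ji}=\sum_{e=1}^M\pi_e(H_j)\frac{\exp\{s_e(j,i)/\tau\}\,\mathbf 1\{i\in A_e(j)\}}{\sum_{i'\in A_e(j)}\exp\{s_e(j,i')/\tau\}}.\tag{1}$$

**Training objective.** Let $Q_j^-$ and $Q_j^+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $\sum_iw_{ji}\delta_{Y_i}$. Query $j$ receives the Winkler score

$$W_j=Q_j^+-Q_j^-+\frac2\alpha\big[(Q_j^--Y_j)_++(Y_j-Q_j^+)_+\big].\tag{2}$$

We study

$$\mathcal R=\inf_{u_1,\dots,u_M,\pi}\ \frac1n\sum_{j=1}^n\mathbb E\,W_j,\tag{3}$$

where the infimum is over measurable functions. It is taken outside the expectation, so the encoders cannot memorize the sample.

### 3.2 Theoretical analysis

**Assumptions.**

- **(A1) Pure noise.** The $Y_t$, $t\in\mathbb Z$, are independent and uniform on $[0,1]$.
- **(A2) Fixed level and temperature.** The level $\alpha\in(0,1)$ and temperature $\tau>0$ are fixed. Constants $c,C>0$ depend on nothing else.
- **(A3) A long pool.** We have $n\ge\max\{K+1,L^2/K\}$. In particular, $n\ge L$.

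Under (A1), an interval independent of $Y_j$ has expected score at least the Bayes risk $1-\alpha/2$. Anything lower is leakage. The results extend to densities between $1/B$ and $B$ on $[0,1]$, because applying the CDF changes every score by a factor of at most $B$.

**Limits on leakage.** The kissing number $\mathsf k(D)$ is the largest number of unit vectors in $\mathbb R^D$ with pairwise inner products at most $1/2$. It grows exponentially in $D$ (Wyner, 1965). Two resources limit the leak. Only $L$ candidates see a given target, and each candidate can enter at most $MK\mathsf k(D)$ neighborhoods. With a gate, there is no other obstruction.

**Theorem 1** (Gated experts). *Assume (A1)–(A3), $M\ge2$, and $D\ge4$. Then*

$$c\,\min\Big\{1,\ \frac KL+\frac1{M\mathsf k(D)}\Big\}\le\mathcal R\le C\,\min\Big\{1,\ \frac KL+\frac1{M\mathsf k(D)}\Big\}.$$

**The cost of a single encoder.** With two experts, an example can be a query in one embedding and a candidate in the other. With one expert, the same point plays both roles. This forces neighborhoods to shrink along leaking edges, and an encoder with finite memory cannot keep shrinking them.

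**Theorem 2** (One expert). *Assume (A1)–(A3) and $M=1$, and put $\Lambda=(K/L)\log(2+L/K)$. For every $D\ge2$,*

$$c\,\min\Big\{1,\ \Lambda+\frac1{\mathsf k(D)}\Big\}\le\mathcal R\le C\,\min\Big\{1,\ \Lambda+\frac1{\mathsf k(\lfloor D/2\rfloor)}\Big\}.$$

*In particular, $\mathcal R$ has order $\min\{1,\Lambda\}$ once $D\ge C\log(2+L/K)$.*

**Finite precision.** Let $\mathcal R_b$ denote (3) when similarities are rounded down to multiples of $2^{-b}$ before ranking and weighting.

**Theorem 3** (Precision). *Assume (A1)–(A3), $M\ge2$, and $D>2n^3$. For every integer $b\ge1$,*

$$c\,\min\Big\{1,\ \frac KL+2^{-Cb/K}\Big\}\le\mathcal R_b\le C\,\min\Big\{1,\ \frac KL+2^{-b/(2K)}\Big\}.$$

*The lower bound holds for all $M$ and $D$.*

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

**Connection to training.** Theorem 2 concerns the objective of an individual expert, and Theorem 1 that of the complete mixture. In both cases the expected training score can tend to zero while the chronological test score stays at least $1-\alpha/2$. A bound on the deviation of the training score from its expectation cannot close this gap. The classical repair does close it on pure noise: if examples $j+1,\dots,j+L$ are also excluded, the interval is independent of $Y_j$.

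## 4 ILLUSTRATION

We report no experiments, but the mechanism can be followed by hand. Take $K=2$, $\alpha=0.2$, $\tau=1$, and a query with target $0.50$. Accept a later example if its target is within $0.05$ of the query's. Each similarity is the midpoint of a range that starts as $(0,1)$. After an acceptance we keep the lower half of the range, and after a rejection the upper half.

| Example | $j+1$ | $j+2$ | $j+3$ | $j+4$ | $j+5$ | $j+6$ |
|---|---|---|---|---|---|---|
| Similarity $\times\,64$, chosen first | 32 | **48** | 40 | 44 | **46** | 45 |
| Target, drawn afterwards | 0.91 | **0.52** | 0.13 | 0.77 | **0.47** | 0.30 |

The two accepted examples rank highest. The interval is $[0.47,0.52]$ and scores $0.05$, against a Bayes risk of $0.9$. Appendix A runs this procedure for many queries at once in three shared coordinates. The other coordinates keep the queries out of each other's neighborhoods, which is where the kissing number enters.

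## 5 CONCLUSION

Leaving out a query does not hide its target from learned top-$K$ retrieval on sliding windows, even for independent data. With a gate, the score can be reduced by a factor of order $\min\{L/K,\,M\mathsf k(D)\}$, and no further.

### 5.1 Limitations

Our encoders are discontinuous and depend on the pool size. We do not show that gradient descent finds them. We analyze exact quantiles on a pool of consecutive examples, without smoothing, regularization, or random minibatches. The constants are not optimized, and the lower bounds weaken at low temperature.

RareCP reports $L=64$ and $K$ between 40 and 88, a range in which our theorems give only a constant order. Its test scores are chronological and are not subject to this leak.

### 5.2 Future Work

For one expert in low dimension, our bounds leave a gap between $\mathsf k(D)$ and $\mathsf k(\lfloor D/2\rfloor)$. The rates for gated experts with $D\le3$ and for Lipschitz encoders also remain open.

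## A ENCODER CONSTRUCTIONS

### A.1 Setup

If both quantiles lie within $\delta$ of $Y_j$, then (2) gives

$$W_j\le2\delta/\alpha.\tag{4}$$

In particular $W_j\le2/\alpha$ always, so we may assume $L\ge4$.

Write $LY_t=Z_t+\xi_t$, with $Z_t\in\{0,\dots,L-1\}$ and $\xi_t\in[0,1)$. All these variables are independent and uniform. The $\xi_t$ will assign roles to examples, and the $Z_t$ will be matched.

**Segments.** An encoder does not see the time index, so we cut time using the data. Fix an integer $1\le\ell\le L/4$. Let $\chi(t)$ be the index minimizing $\xi_s$ over $t-2\ell\le s<t-\ell$. This is nondecreasing in $t$. Its level sets, called *segments*, are intervals of length at most $\ell$. The *marker* of the segment containing $t$ is $\xi_{\chi(t)}$. Distinct segments have distinct markers almost surely.

We have $\chi(t)\ne\chi(t+1)$ exactly when the minimum over the union of the two windows is at an end. Hence

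$$\mathbb P\{\chi(t)\ne\chi(t+1)\}=2/(\ell+1).\tag{5}$$

Since $L\ge4\ell$, the history $H_t$ determines $\chi(t')-t$ for all $t'\in[t-2\ell,t+\ell]$. It therefore determines the segments containing $t$ and $t-\ell$, relative to $t$, and their markers.

**Keys.** A query $j$ will be given a list of later examples, called its *keys*, with nondecreasing tolerances $\delta_i\in(0,1]$. Put $r_i=\lfloor L\delta_i\rfloor$. The query *accepts* key $i$ if $|Z_i-Z_j|\le r_i$. Acceptance implies $|Y_i-Y_j|\le\delta_i+1/L$. Given $Z_j$, acceptances are independent and have probabilities at least $\delta_i$.

Let $\Delta_j$ be the tolerance of the $K$th accepted key, or $1$ if there is none. Lists will depend only on $\xi$, so the next lemma applies conditionally on $\xi$.

### A.2 Four lemmas

**Lemma 1** (Tolerances). *For a list of $h\ge1$ keys, there are tolerances depending only on $h$ and $K$ such that $\mathbb E\Delta_j\le96K/h$.*

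*Proof.* Assume $h\ge2$, and let $S$ be the largest integer with $2^{S+1}\le h$. Divide the first $2^{S+1}-1$ keys into consecutive stages $k=0,\dots,S$ of size $2^{S-k}$. Stage $k$ has tolerance $\min\{1,x_k\}$, where $x_k=16K2^{k-S}$. Remaining keys have tolerance $1$.

If $x_k<1$, the number accepted in stage $k$ is binomial with mean at least $16K$, given $Z_j$. By Chebyshev's inequality, it is below $K$ with probability at most $1/4$. Thus $\mathbb P\{\Delta_j>x_k\}\le4^{-k-1}$. This also holds trivially when $x_k\ge1$. Therefore

$$\mathbb E\Delta_j\le x_0+\sum_{k\ge0}x_k4^{-k-1}=\tfrac32x_0\le96K/h.\qquad\square$$

Define the *query vector* of $j$ and the *key vector* of $i$ as

$$(1,\ Z_j,\ Z_j^2)\qquad\text{and}\qquad(2r_i^2+1-2Z_i^2,\ 4Z_i,\ -2).\tag{6}$$

Their inner product is the odd integer $2r_i^2+1-2(Z_i-Z_j)^2$. It is positive exactly when $j$ accepts $i$.

**Lemma 2** (Simultaneous bisection). *Let $V_1,V_2,\dots$ be at most $L$ vectors from a fixed finite set of integer vectors, and put $P_t=-\sum_{k<t}\epsilon^kV_k$. Then $\|P_t\|=O(\epsilon)$. For all sufficiently small $\epsilon>0$, uniformly over such sequences, whenever $j<i<i'$ and $\langle V_j,V_i\rangle\ne0$,*

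$$\operatorname{sign}\big(\|P_j-P_{i'}\|^2-\|P_j-P_i\|^2\big)=\operatorname{sign}\langle V_j,V_i\rangle.$$

*Proof.* The norm bound is immediate. We have $P_j-P_i=\epsilon^j(V_j+O(\epsilon))$ and $P_i-P_{i'}=\epsilon^i(V_i+O(\epsilon))$. Since $2i\ge i+j+1$, the difference of squared distances is

$$2\langle P_j-P_i,P_i-P_{i'}\rangle+\|P_i-P_{i'}\|^2=2\epsilon^{i+j}\big(\langle V_j,V_i\rangle+O(\epsilon)\big).\qquad\square$$

The position $P_t$ does not involve $V_t$, so it can be computed before $Y_t$ is observed.

A *strict code* is a set of unit vectors with pairwise distances greater than $1$.

**Lemma 3** (Dropping a dimension). *There is an absolute $c_0>0$ such that, for all $d,r\ge1$, $\mathbb R^d$ contains a strict code of size at least $c_0^r\,\mathsf k(d+r)$.*

*Proof.* Strict codes in $\mathbb R^d$ have size at most $\mathsf k(d)$, so by iteration it suffices to treat $r=1$. Take a kissing configuration in $\mathbb R^{d+1}$ and a uniform unit vector $z$. Keep the points $x$ with $\sqrt{d+1}\,\langle x,z\rangle\in[1/4,1/2]$. The probability of being kept is positive for each $d$ and has a positive Gaussian limit. Some $z$ therefore keeps a fraction $c_0$.

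Project the kept points onto $z^\perp$ and normalize. Two points with heights $x_1,x_2$ along $z$ then have inner product at most

$$\frac{1/2-x_1x_2}{\sqrt{(1-x_1^2)(1-x_2^2)}}.$$

This is below $1/2$ exactly when $x_1^2+x_2^2+3x_1^2x_2^2<4x_1x_2$. The heights are within a factor two and are at most $1/2$. Hence $x_1^2+x_2^2\le\frac52x_1x_2$ and $3x_1x_2\le\frac34$, which proves the inequality. □

Put $a=\lceil\alpha K/4\rceil$. A *local design* consists of the following data.

- For each expert, time is partitioned into groups, and different groups are attached to different segments.
- Each group member $t$ has a position $x_t\in\mathbb R^{D-1}$, drawn from a fixed finite set. The history $H_t$ determines $x_t$ and the marker of the attached segment.
- The gate selects one expert as a function of $H_t$.

A query $j$ is *served* if its keys lie in $(j,j+2\ell]$, belong to its group in the selected expert, and satisfy two conditions:

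- **(S1)** Every key is strictly closer to $j$ than every other group member, apart from at most $a-1$ exceptional members.
- **(S2)** For keys $i<i'$, key $i$ is strictly closer than $i'$ if $j$ accepts $i$, and strictly farther otherwise.

Set $\Delta_j=1$ for queries that are not served.

**Lemma 4** (Assembly). *Every local design gives*

$$\mathcal R\le\frac2\alpha\Big(\frac1n\sum_{j=1}^n\mathbb E\Delta_j+\frac{2K}L\Big).$$

*Proof.* Encode position $x$ and marker $\xi$ as $O_\xi(1,\sigma x)/\|(1,\sigma x)\|$, where $O_\xi$ rotates the first two coordinates by the angle $\xi$. Distances within a group become $\sigma\|x-x'\|+O(\sigma^2)$. There are finitely many positions, and markers are almost surely distinct. We can therefore fix $\sigma>0$ so small that:

- all strict distance comparisons within groups are preserved;
- the factors $\exp\{s_e/\tau\}$ within a group differ by a factor of at most two;
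- with probability at least $1-1/n$, all within-group distances in the pool are smaller than all between-group distances.

Work on this last event. Let $j\le n-2\ell$ be served and accept at least $K$ keys. By (S2), an accepted key outranks all later keys and all earlier rejected keys. By (S1), the retrieved set therefore contains only exceptional members and some of the first $K$ accepted keys.

The exceptional members have total weight at most $2(a-1)/K<\alpha/2$. Both quantiles thus lie within $\Delta_j+1/L$ of $Y_j$. The same is trivially true when $\Delta_j=1$. Apply (4). The last $2\ell$ queries and the excluded event contribute at most $(2/\alpha)(2\ell+1)/n$, and $(2\ell+1)/n\le L/n\le K/L$. □

### A.3 Upper bounds

*Proof of the upper bound in Theorem 1.* By Lemma 3, choose a strict code in $\mathbb R^{D-4}$ of size $q\ge c\,\mathsf k(D)$. For $D=4$, use the single codeword $0$. Set

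$$\ell=\min\{\lfloor L/4\rfloor,\ Mqa\}.$$

Color the times of each segment cyclically with $1,\dots,M$, starting from its first element. The gate selects the expert given by the query's color.

For expert $e$ and segment $I$, form the group with

$$\text{queries }\{t\in I:\ t\text{ has color }e\},\qquad\text{keys }\{t\in I+\ell:\ t\text{ does not have color }e\}.$$

For fixed $e$, these groups partition time. In each group the queries precede the keys, because $|I|\le\ell$. Give the keys the tolerances of Lemma 1.

A group has at most $\lceil\ell/M\rceil\le qa$ queries. Assign codewords to them cyclically, so that each codeword is used at most $a$ times. Number the group members in time order, let $V_t$ be the query or key vector from (6), and let $P_t\in\mathbb R^3$ be as in Lemma 2. Place a query with codeword $v$ at $(v,P_t)$ and a key at $(0,P_t)$.

The composition of the group containing $t$ is determined by $\chi$ on $[t-2\ell,t+\ell]$. Its earlier members lie within $2\ell$ steps of $t$. Hence $H_t$ determines the position, and this is a local design.

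In the first $D-4$ coordinates, all keys are at the same distance from a given query, and this distance is at most $1$. Queries with other codewords are at distance greater than $1$. For small $\epsilon$, (S1) therefore holds, the exceptions being the queries with the same codeword. Lemma 2 gives (S2).

It remains to count keys. Let $g=|I|$, and let $N_I$ be the number of segments meeting $I+\ell$. A run of $p$ times in one segment contains at most $(p+1)/2$ of any color. Every group attached to $I$ thus has at least $(g-N_I)/2$ keys. If $g\ge2N_I$, Lemma 1 gives $\sum_{j\in I}\mathbb E[\Delta_j\mid\xi]\le384K$. Otherwise this sum is at most $g<2N_I$. In both cases it is at most $384KN_I$.

Sum over the segments meeting $[1,n]$. Their shifts $I+\ell$ are disjoint subsets of $[1,n+2\ell]$, so (5) gives

$$\mathbb E\sum_IN_I\le1+\frac{2n}\ell+\frac{2(n+2\ell)}\ell\le\frac{9n}\ell.$$

Lemma 4 yields $\mathcal R\le CK/\ell$. Finally, $K/\ell\le8K/L+4/(\alpha Mq)$. □

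*Proof of the upper bound in Theorem 2.* The claim is trivial for $D\le12$. Otherwise put $d=\lfloor(D-11)/2\rfloor$, and choose a strict code in $\mathbb R^d$ of size $q\ge c\,\mathsf k(\lfloor D/2\rfloor)$. Take $\ell=\lfloor L/4\rfloor$, and let the groups be the segments.

Working backwards from its end, cut each segment into layers of sizes $\min\{2^kK,qa\}$, $k=0,1,\dots$. The earliest layer may be incomplete. Number the layers $\nu=1,2,\dots$ forwards in time. Give each layer the tolerances of Lemma 1, and use layer $\nu+1$ as the list of keys for layer $\nu$. Within each layer, assign codewords cyclically.

A member of layer $\nu$ with codeword $v$ has *coarse position* $\lambda^\nu(\eta,v,0)$ if $\nu$ is odd, and $\lambda^\nu(\eta,0,v)$ if $\nu$ is even. Choose $\eta>0$ so that squared distances between codewords exceed $1+\eta^2$. For $\lambda\le1/2$, the squared coarse distances from this member, divided by $\lambda^{2\nu}$, are as follows.

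| Destination | Normalized squared distance |
|---|---|
| Layer $\nu+1$ | exactly $(1+\eta^2)(1+\lambda^2)-2\eta^2\lambda$ |
| Layers after $\nu+1$ | at least $(1+\eta^2)(1-\lambda^2)^2$ |
| Layer $\nu$, another codeword | more than $1+\eta^2$ |
| Earlier layers | at least $1+\eta^2$ |

The second and fourth rows follow by comparing norms. Fix $\lambda$ so small that the first row is strictly the smallest.

Let $V_t\in\mathbb Z^9$ consist of three blocks of length three. For $t$ in layer $\nu$, put its query vector in block $\nu\bmod3$, its key vector in block $(\nu-1)\bmod3$, and zero in the other block. For $j$ in layer $\nu$ and $i$ in layer $\nu+1$, the product $\langle V_j,V_i\rangle$ is then that of the two vectors in (6).

Append $P_t$ from Lemma 2 to the coarse position. This uses $2d+10\le D-1$ coordinates, all determined by $H_t$. For small $\epsilon$, every query outside the last layer is served.

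Each layer is at most twice as large as the next. By Lemma 1, it contributes at most $192K$ to $\sum_j\mathbb E[\Delta_j\mid\xi]$. The last layer contributes at most $K$. A segment of length $g$ has at most $3+\log_2(1+L/K)+g/(qa)$ layers. Equation (5) and Lemma 4 now give $\mathcal R\le C(\Lambda+1/q)$. □

*Proof of the upper bound in Theorem 3.* Put $h=\lfloor\min\{L/8,\ (K/\mathrm e)2^{b/(2K)}\}\rfloor$, where $\mathrm e$ is the base of the natural logarithm. If $h<K$, the claimed bound is of constant order, so assume $h\ge K$.

Use $\xi_{t-1}$ to give time $t$ a uniform color in $\{1,2\}$ and an independent uniform address in $\{1,\dots,D-1\}$. The addresses of times $1-L,\dots,n$ are distinct except with probability $1/n$. The gate again follows the color. The keys of $j$ are the first $h$ times of the other color in $(j,j+4h]$, with the tolerances of Lemma 1. By Chebyshev's inequality, there are fewer than $h$ such times with probability at most $1/h$.

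Consider the tree of accept/reject strings that have length less than $h$ and fewer than $K$ acceptances. Its number of nodes is

$$N=\sum_{k=1}^K\binom hk\le G:=(\mathrm eh/K)^K\le2^{b/2}.$$

Number the nodes $1,\dots,N$ so that each is above its accept subtree and below its reject subtree. The decisions of $j$ on the keys before $i$ specify a node. Give $i$ the score $2^{-b}$ times the number of that node, or zero if $K$ keys have already been accepted. If $j$ accepts at least $K$ keys, the first $K$ of them have the $K$ highest scores.

In expert $e$, encode a time of color $e$ as the basis vector of its address. For a time $i$ of the other color, write its score for each query $j$ that it is a key of at the address of $j$. Use coordinate $D$ to complete the vector to unit length. This is possible because $4h\le G^2$, so $4hN^24^{-b}\le1$. If addresses visible in $H_i$ collide, output any unit vector. All of this depends only on $H_i$, since $4h+1\le L$.

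When addresses are distinct, a query's similarities equal the scores on its keys and are zero elsewhere. Rounding changes none of them. Lemma 1 and (4) give

$$\mathcal R_b\le\frac2\alpha\Big(\frac{96K}h+\frac1L+\frac1h+\frac{4h+1}n\Big)\le C\Big(\frac KL+2^{-b/(2K)}\Big).\qquad\square$$

## B LOWER BOUNDS

### B.1 Setup

Fix arbitrary encoders and a gate, and put $\kappa=\exp(2/\tau)$. Each expert gives weight at most $\kappa/K$ to any example. Call $j+1,\dots,j+L$ the *successors* of $j$. Call $i$ a *match* for $j$ if $|Y_i-Y_j|\le\delta$, and let $\omega_j(\delta)$ be the total weight that $j$ gives to matches.

The interval $[Q_j^-,Q_j^+]$ carries weight at least $1-\alpha$, and each of its points is within $W_j$ of $Y_j$. Therefore

$$W_j\le\delta\quad\Longrightarrow\quad\omega_j(\delta)\ge1-\alpha.\tag{7}$$

### B.2 Window length and dimension

**Lemma 5** (Window bound). *The expected weight that $j$ gives to matching non-successors is at most $2\kappa\delta$. Moreover, $\mathbb E\omega_j(\delta)\le2\kappa\delta(1+L/K)$.*

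*Proof.* A non-successor retrieved by expert $e$ is among that expert's top $K$ non-successors. These examples, their targets, and $\pi(H_j)$ are determined by $(Y_t)_{t\ne j}$. Conditionally on these variables, each is a match with probability at most $2\delta$. Averaging over the gate gives the first claim. Each of the $L$ successors is a match with probability at most $2\delta$ and has weight at most $\kappa/K$. □

The proof is unchanged for rounded similarities.

**Lemma 6** (Dimension bound). *We have $n^{-1}\sum_j\mathbb E\omega_j(\delta)\le2\kappa\delta(1+M\mathsf k(D))$.*

*Proof.* Pairs with $i<j$ are covered by the first claim of Lemma 5. For the others, fix $e$ and $i$, and put $x_t=u_e(H_t)-u_e(H_i)$. Let $\mathcal N$ contain the pool indices $j<i$ for which fewer than $K$ other pool indices $j'<i$ satisfy $\|x_j-x_{j'}\|\le\|x_j\|$. By the tie rule, $j<i$ and $i\in A_e(j)$ imply $j\in\mathcal N$.

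Say that $j$ and $j'$ conflict if $\|x_j-x_{j'}\|\le\max\{\|x_j\|,\|x_{j'}\|\}$. Order $\mathcal N$ by increasing norm. Each element conflicts with fewer than $K$ earlier ones, so greedy coloring splits $\mathcal N$ into $K$ classes without conflicts. In a class with at least two elements, the vectors are nonzero and their pairwise angles exceed $60^\circ$. Thus $|\mathcal N|\le K\mathsf k(D)$.

The set $\mathcal N$ and its targets are determined before $Y_i$ is drawn. The expected number of its elements matched by $i$ is therefore at most $2\delta K\mathsf k(D)$. Multiply by $\kappa/K$ and sum over $e$ and $i$. □

*Proof of the lower bound in Theorem 1.* Put $\Gamma=1+\min\{L/K,M\mathsf k(D)\}$. By (7), Markov's inequality, and the two lemmas,

$$\frac1n\sum_j\mathbb P\{W_j\le\delta\}\le\frac{2\kappa\Gamma\delta}{1-\alpha}.$$

Integrating the complementary probabilities over $\delta$ gives

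$$\mathcal R\ge\frac{1-\alpha}{4\kappa\Gamma}.\tag{8}$$

This holds for all $M$ and $D$, and implies the claim. □

### B.3 The logarithm for one expert

Let $M=1$ and $L\ge K$. Write $d(j,i)=\|u_1(H_j)-u_1(H_i)\|$. Let $\rho_t$ be the $K$th smallest of $d(t,t-1),\dots,d(t,t-L)$. The sequence $(\rho_t)$ is stationary, and $\rho_t$ depends only on $Y_{t-2L},\dots,Y_{t-1}$. Call a successor $i$ of $j$ *descending* if $\rho_i<\rho_j$. Set

$$B_\nu=(\nu L,(\nu+1)L],\qquad\gamma=\frac{1-\alpha}{768\kappa},\qquad m_0=\big\lceil100\sqrt{KL/\gamma}\,\big\rceil.$$

**Lemma 7** (Poor scores at every scale). *If $\nu\ge1$, $B_\nu\subset[1,n]$, and $m_0\le m\le L$, then*

$$\mathbb E\,\#\{j\in B_\nu:\ W_j>\gamma K/m\}\ge m/48.$$

*Proof.* Put $\delta=\gamma K/m$.

*Only descending successors can leak.* Let $X$ be the total weight that queries in $B_\nu$ give to matches other than descending successors. By Lemma 5, non-successors contribute at most $2\kappa L\delta$ in expectation.

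Suppose $j\in B_\nu$ retrieves a successor $i$. The $L$ predecessors of $j$ are in the pool and win ties against $i$, so $d(j,i)<\rho_j$. If $i$ is not descending, then $d(i,j)<\rho_i$. Fewer than $K$ of the $L$ predecessors of $i$ have this property, and they are determined before $Y_i$ is drawn. Summing over $i\in B_\nu\cup B_{\nu+1}$, such pairs contribute at most $4\kappa L\delta$ in expectation. Since $m^2\ge KL$,

$$\mathbb EX\le6\kappa L\delta\le6\kappa\gamma m.\tag{9}$$

*Descent must often stop.* Let $\theta_\nu$ be the $m$th smallest value of $\rho_t$ in $B_\nu$. Let $\theta$ be a median of the common law of the $\theta_\nu$. The variables $\theta_0$ and $\theta_3$ are independent, so $\mathbb P\{\theta_0\le\theta\le\theta_3\}\ge1/4$. On this event, $\theta_k\le\theta\le\theta_{k+1}$ for some $k\in\{0,1,2\}$. By stationarity, the event

$$E=\{\theta_\nu\le\theta\le\theta_{\nu+1}\}$$

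has probability at least $1/12$.

*The remaining targets are independent.* Mark $t\in B_\nu$ if $\rho_t\le\theta$, mark $t\in B_{\nu+1}$ if $\rho_t<\theta$, and mark all later times. The threshold $\theta$ is deterministic, so each mark is decided before $Y_t$ is drawn. The marked targets $S_1,S_2,\dots$, in time order, are therefore independent and uniform.

For $0\le k\le2L/m$, let $U_k$ count the unordered pairs within distance $\delta$ among $S_{km+1},\dots,S_{km+3m}$. Disjoint pairs are independent, and two pairs sharing an index are both counted with probability at most $4\delta^2$. Hence

$$\mathbb EU_k\le9m^2\delta,\qquad\operatorname{Var}U_k\le9m^2\delta+108m^3\delta^2.$$

Chebyshev's inequality gives $\mathbb P\{U_k>10m^2\delta\}\le117/(\gamma m)$. There are at most $3L/m$ values of $k$, and $351L/(\gamma m^2)\le1/24$. Thus the event

$$E'=E\cap\{\max_kU_k\le10m^2\delta\}$$

has probability at least $1/24$.

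*Counting.* On $E'$, there are at least $m$ marks in $B_\nu$ and fewer than $m$ in $B_{\nu+1}$. Let $T$ be the last $m$ marked times in $B_\nu$. Every descending successor of a member of $T$ is marked, and lies in $T$ or in $B_{\nu+1}$. The set $T$ and the marks in $B_{\nu+1}$ form a run of at most $2m$ consecutive marks, which lies inside one of the ranges defining the $U_k$.

The queries in $T$ therefore give total weight at most $(\kappa/K)\,10m^2\delta=10\kappa\gamma m$ to matching descending successors. By (7),

$$\#\{j\in B_\nu:W_j>\delta\}\ge m\mathbf 1_{E'}-\frac{10\kappa\gamma m+X}{1-\alpha}.$$

By (9), the right side has expectation at least $m/24-16\kappa\gamma m/(1-\alpha)=m/48$. □

*Proof of the lower bound in Theorem 2.* Inequality (8) gives the term $1/\mathsf k(D)$. It also gives the whole claim when $L/K$ is bounded by a constant. We may therefore assume $L/K$ is large in terms of $\gamma$.

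Integrate the tail probabilities over the intervals $(\gamma K/(m+1),\gamma K/m]$. Lemma 7 gives

$$\sum_{j\in B_\nu}\mathbb EW_j\ge\sum_{m=m_0}^L\Big(\frac{\gamma K}m-\frac{\gamma K}{m+1}\Big)\frac m{48}\ge\frac{\gamma K}{48}\log\frac{L+2}{m_0+1}\ge cK\log\frac LK.$$

By (A3), $n\ge2L$, so there are $\lfloor n/L\rfloor-1\ge n/(3L)$ admissible blocks. Summing over them gives $\mathcal R\ge c\Lambda$. □

### B.4 Finite precision

*Proof of the lower bound in Theorem 3.* Lemma 5 gives the term $\min\{1,K/L\}$, as in (8). For the other term, fix $j$ and $e$, take $\delta<1/2$, and condition on $(Y_t)_{t\le j}$.

The retrieved successors are those with similarity above some level $\theta$, together with the first $k$ successors at level $\theta$. There are at most $(2^{b+1}+1)(K+1)$ possible pairs $(\theta,k)$.

For a fixed pair, scan the successors in time order, select them by this rule, and stop after $K$ selections. Let $X_{\theta,k}$ count the selected matches. Each selection is made before the selected target is drawn. It therefore multiplies $(2\delta)^{-X_{\theta,k}}$ by a factor of conditional mean at most $2$, and $\mathbb E(2\delta)^{-X_{\theta,k}}\le2^K$. Jensen's inequality gives

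$$\mathbb E\max_{\theta,k}X_{\theta,k}\le\frac{\log_2\big[(2^{b+1}+1)(K+1)2^K\big]}{\log_2(1/(2\delta))}\le\frac{b+4K}{\log_2(1/(2\delta))}.$$

The conditioning fixes the gate. Averaging over experts and adding the non-successors from Lemma 5, we obtain

$$\mathbb E\omega_j(\delta)\le2\kappa\delta+\frac{\kappa(4+b/K)}{\log_2(1/(2\delta))}.$$

Choose $\delta$ so that $\log_2(1/(2\delta))=4\kappa(4+b/K)/(1-\alpha)$. Each term is then at most $(1-\alpha)/4$. By (7), $\mathbb P\{W_j\le\delta\}\le1/2$. Hence $\mathbb EW_j\ge\delta/2\ge c\,2^{-Cb/K}$. □
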